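# Sharp Limits on Constant and Deterministic Signal Control in Sequential Testing with a Deadline

Claude

*Autonomous unpublished manuscript*

**Abstract.** Campbell, Gaitsgori and Groenewald showed that constant controls achieve the optimal value in the Bayesian test for the drift of a Wiener process with controlled signal intensity, whatever the cost of control. We determine how much of this survives a deadline. The running cost is any nonnegative measurable function. The terminal penalty belongs to a class containing the 0–1, $L^2$ and cross-entropy penalties. The deadline is fixed, or else random, independent of the data and unannounced.

As the optimal cost $V$ tends to zero, the best constant control costs at most $V^{16/25-o(1)}$, uniformly over running costs and deadlines. The best deterministic intensity schedule, with optimal stopping, costs at most $V^{0.9101\ldots-o(1)}$ under a fixed deadline and $V^{0.8448\ldots-o(1)}$ under a random one. All three exponents are explicit, and none can be improved, even for convex costs.

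## 1. Introduction

An observer wants to learn a Bernoulli variable $\theta$ from the signal

$$X(t)=\theta\int_0^t u(r)\,dr+W(t),\qquad t\ge0, \tag{1.1}$$

where $W$ is a Brownian motion independent of $\theta$. The observer chooses the intensity $u(\cdot)$ and a time to stop. Each unit of time costs $\varphi(u)+c$, and a penalty is charged for the uncertainty left at the end.

Campbell, Gaitsgori and Groenewald [1] solved this problem on an infinite horizon. For every measurable $\varphi$, the optimal value is attained or approached by constant intensities. They proposed finite and random horizons as a direction for further work.

We ask how far their conclusion extends in that direction. Let $V$ be the optimal cost under a deadline, and let $V'$ be the optimal cost within a restricted class of controls. The stopping rule remains fully sequential in every class. We assume that $\varphi+c\ge0$ and that the penalty vanishes at least as fast as the entropy at the endpoints. The table gives the largest $\alpha$ such that $V'\le V^{\alpha-o(1)}$ as $V\to0$, uniformly over running costs and deadlines.

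| Controls | No deadline [1] | Fixed deadline | Random deadline |
|---|---|---|---|
| Constant | $1$ | $16/25$ | $16/25$ |
| Deterministic functions of time | $1$ | $0.9101\ldots$ | $0.8448\ldots$ |

Thus constant controls are not even within a bounded factor of optimal, and allowing the intensity to depend on time does not repair this. On the other hand, both classes retain a definite power of the optimal cost, however irregular $\varphi$ may be.

Our upper bounds come from a *replay* argument. We run a good feedback policy on data with an artificial drift, record the intensities it uses along one sample path, and use that record as a deterministic schedule. The three exponents arise from the best choices of artificial drift. The same drifts determine the costs for which the bounds are attained.

Section 2 sets up the model. Section 3 proves the replay lemma and chooses the drifts. Section 4 states and proves the main theorem, and Section 5 discusses the extremal examples.

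### 1.1 Related work

Besides [1], constant controls are optimal in the least-squares estimation problem of Ekström and Karatzas [3], whose information clock we use. Moscarini and Smith [10] show that discounting with convex costs makes the optimal intensity depend on the posterior. Sequential testing without signal control is treated by Gapeev and Peskir [6] for a fixed deadline, and by Frazier and Yu [5] for a random one. Doerks, Ekström and Wang [2] give sharp comparisons between sequential and fixed-sample Brownian tests.

The closest work on exponents is by Lalitha and Javidi [8]. They find the error exponents of tests that take extra samples with exponentially small probability, a trade-off related to Forney's decoding with erasures [4]. The two-stage policy in our quadratic example is a Brownian version of their test. Spending high power on rare events is also familiar in feedback communication [7, 12], where the transmitter knows the message. Naghshvar and Javidi [11] measure the gain from adaptively choosing among different experiments of equal duration. These works do not give the worst case over all costs of intensity, which is the quantity determined here.

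The stopping rule in Proposition 4.3 is a generalized likelihood ratio rule of the kind studied by Schwarz [13]. The idea of speeding up as continuation becomes less likely appears in processor scheduling [9]. Change of measure is, of course, the standard source of lower bounds in testing.

## 2. Model

### 2.1 Formulation with a horizon

Let $\mathbb P(\theta=1)=p\in(0,1)$, and let $\mathcal U\subseteq\mathbb R\setminus\{0\}$ be a nonempty Borel set. A *policy* $(u,\tau)$ is as in [1, Section 2.1]. The control $u$ is $\mathcal U$-valued and progressively measurable in the filtration of the strong solution $X$ of (1.1), with $\mathbb E\int_0^tu^2\,dr<\infty$ for all $t$. The time $\tau$ is a stopping time of that filtration. A deterministic control is called a *schedule*. We write $\Pi(t)$ for the posterior probability that $\theta=1$.

The running cost $\zeta:=\varphi+c$ is any Borel function from $\mathcal U$ to $[0,\infty)$. The *horizon* $\gamma$ takes values in $(0,\infty)$ and is independent of $(\theta,W)$. Its law is known, but its value is not revealed in advance. It is *fixed* if it is almost surely constant. The cost of a policy is

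$$J(u,\tau):=\mathbb E\Big[g\big(\Pi(\tau\wedge\gamma)\big)+\int_0^{\tau\wedge\gamma}\zeta(u(r))\,dr\Big].$$

Put $g^\circ(\pi):=\pi\wedge(1-\pi)$ and $w(x):=x\ln(e/x)$, with $w(0)=0$. We assume throughout:

**(A)** The penalty $g:[0,1]\to[0,\infty)$ is concave, $g(1/2)>0$, and $g\le K\,w(g^\circ)$ for some constant $K$.

This covers every penalty listed as an example in [1, Section 2.3].

A *problem* is a choice of $\mathcal U$, $\varphi$, $c$ and the law of $\gamma$. We denote by

$$V\le V^{\rm sch}\le V^{\rm con}$$

the infima of $J$ over all policies, over those whose control is a schedule, and over those whose control is constant. The stopping time is unrestricted in all three.

### 2.2 Reduction to the symmetric test

**Lemma 2.1.** *Let $V'$ be any of the three values, and let $V'_\circ\le1/2$ be the same value computed with $p=1/2$ and $g=g^\circ$. Then $V'_\circ/C\le V'\le C\,w(V'_\circ)$, where $C$ depends only on $p$ and $g$.*

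*Proof.* With penalty $g^\circ$, the cost of a policy is the minimum over terminal decisions of $pR_1+(1-p)R_0$. Here $R_i$ is the error probability plus the expected running cost given $\theta=i$, and it does not depend on $p$. So this cost lies between $2g^\circ(p)$ times and twice its value at $p=1/2$.

Concavity gives $g\ge2g(1/2)g^\circ$, and Jensen's inequality gives $\mathbb Eg(\Pi)\le Kw(\mathbb Eg^\circ(\Pi))$. It remains to note that $w$ is increasing on $[0,1]$, that $x\le w(x)$, and that $w(2x)\le2w(x)$. ∎

Except in Theorem 4.1 and the passages that invoke this lemma, we now take $p=1/2$ and $g=g^\circ$. The expected penalty is then the smallest error probability of a terminal decision.

### 2.3 The information clock

Define

$$S(t):=\int_0^tu^2\,dr,\qquad Y(t):=\int_0^tu\,dX-\tfrac12S(t),\qquad \eta(u):=\frac{\zeta(u)}{u^2}.$$

We call $S$ the *clock*, and $\eta$ is the price of one unit of information. By [1, Appendix A], $\Pi=1/(1+e^{-Y})$. Writing $\mathbb P_1$ for the conditional law given $\theta=1$, we get

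$$\mathbb E\,g(\Pi(\tau\wedge t))=\tfrac12\,\mathbb E_1\big[1\wedge e^{-Y(\tau\wedge t)}\big]. \tag{2.1}$$

Since $u\ne0$, the clock is strictly increasing. Put $\hat u:=u\circ S^{-1}$. For Borel $f\ge0$,

$$\int_0^t\zeta(u)f(S)\,dr=\int_0^{S(t)}\eta(\hat u(s))f(s)\,ds,\qquad t=\int_0^{S(t)}\hat u(s)^{-2}\,ds. \tag{2.2}$$

Under a schedule, $Z(s):=\int_0^{S^{-1}(s)}u\,dX$ is a Brownian motion with drift $\theta$. We use the bound $\mathbb P(|\mathcal N|\ge x)\le e^{-x^2/2}$ for a standard normal $\mathcal N$ and $x\ge0$. In particular, the best decision at a deterministic information level $s$ errs with probability $\mathbb P(\mathcal N\ge\sqrt s/2)\le e^{-s/8}$.

## 3. Preliminary Analysis

A *tilt* is a Borel function $b:[0,\bar s]\to[0,1]$, where $\bar s>0$. We associate with it

$$I_1(s):=\frac12\int_0^sb^2,\qquad I_0(s):=\frac12\int_0^s(1-b)^2,\qquad I:=I_0\vee I_1.$$

The motivation is as follows. Data that appear to have drift $1-b(s)$ in the information clock occur with probability roughly $e^{-I_i}$ when $\theta=i$. On such data, a policy of cost $J$ cannot afford to finish while $e^{-I}\gg J$. Nor can it afford prices far above $Je^{I_1}$. The control it uses there must therefore be both fast and cheap. The next lemma makes this precise.

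**Lemma 3.1 (Replay).** *Let $b$ be a tilt on $[0,\bar s]$ and $(u,\tau)$ a policy. Suppose that*

$$4e^{4\sqrt{\bar s}}J(u,\tau)\le\delta\le\tfrac12e^{-I(\bar s)}.$$

*Then some sample path $u_0$ of $u$ is a schedule whose clock $S_0$ satisfies $S_0(\infty)>\bar s$ and*

$$\mathbb E\big[e^{-I(S_0(\gamma))};\,S_0(\gamma)\le\bar s\big]\le\delta,\qquad\int_0^{\bar s}\eta(\hat u_0(s))e^{-I_1(s)}\,ds\le2\delta. \tag{3.1}$$

*Proof.* Extend $b$ by zero beyond $\bar s$. Under $\mathbb P_1$, set

$$D(t):=\exp\Big(-\int_0^tb(S)u\,dW-I_1(S(t))\Big).$$

The stochastic integral has quadratic variation at most $\bar s$. Hence $d\mathbb Q=D(\infty)\,d\mathbb P_1$ defines an equivalent probability measure, under which $\widetilde W:=W+\int_0^\cdot b(S)u\,dr$ is a Brownian motion.

The $\mathbb Q$-martingales

$$N_1:=\int_0^\cdot b(S)u\,d\widetilde W,\qquad N_2:=\int_0^\cdot\mathbf 1_{\{S\le\bar s\}}u\,d\widetilde W$$

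also have quadratic variation at most $\bar s$. Put $x:=2\sqrt{\bar s}$. By Doob's inequality, the event $\mathcal E:=\{\sup|N_1|\le x,\ \sup|N_2|\le x\}$ has $\mathbb Q(\mathcal E)\ge1/2$.

As long as $S\le\bar s$, we have $1/D=\exp(N_1-I_1(S))$ and $Y=I_0(S)-I_1(S)+N_2$. On $\mathcal E$, at such times,

$$\frac1D\ge e^{-x-I_1(S)},\qquad\frac{1\wedge e^{-Y}}D\ge e^{-2x-I(S)}. \tag{3.2}$$

For $t<\infty$, define

$$\Theta(t):=e^{-I(S(\tau\wedge t))}\mathbf 1_{\{S(\tau\wedge t)\le\bar s\}}+\int_0^{\tau\wedge t}\zeta(u)e^{-I_1(S)}\mathbf 1_{\{S\le\bar s\}}\,dr.$$

Use (2.1) for the penalty, and discard the running cost on $\{\theta=0\}$. Change measure at time $\tau\wedge t$ in the penalty, and at time $r$ in the running cost. By (3.2), the cost of the policy given $\gamma=t$ is at least $\frac12e^{-2x}\mathbb E_{\mathbb Q}[\Theta(t);\mathcal E]$. Integrating against the law $F$ of $\gamma$ gives

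$$\mathbb E_{\mathbb Q}\Big[\int\Theta\,dF;\ \mathcal E\Big]\le2e^{2x}J(u,\tau)\le\delta/2.$$

Consequently $\int\Theta\,dF\le\delta$ with positive probability. Choose an outcome where this holds and $u$ is locally square integrable. Let $u_0$ and $\tau_0$ be the values of $u$ and $\tau$ at that outcome.

Set $\Sigma:=S_0(\tau_0\wedge\gamma)$, which is random only through $\gamma$. By (2.2),

$$\mathbb E\big[e^{-I(\Sigma)};\,\Sigma\le\bar s\big]+\int_0^{\bar s\wedge S_0(\infty)}\eta(\hat u_0(s))e^{-I_1(s)}\,\mathbb P(\Sigma>s)\,ds\le\delta.$$

The first term shows that $\mathbb P(\Sigma\le\bar s)\le\delta e^{I(\bar s)}\le1/2$. This yields $S_0(\infty)>\bar s$ and the second inequality in (3.1). The first inequality follows because $S_0(\gamma)\ge\Sigma$ and $s\mapsto e^{-I(s)}\mathbf 1_{\{s\le\bar s\}}$ is nonincreasing. ∎

We next choose the tilts. Fix $\ell\ge1$ with $8\ell\in\mathbb N$, and put

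$$\Lambda(s):=\big(\sqrt{s/2}-\sqrt\ell\,\big)_+^2,\qquad0\le s\le8\ell.$$

We will see that a test with error about $e^{-\ell}$ can be made to survive to information level $s$ with probability at most about $e^{-\Lambda(s)}$. Note that $0\le\Lambda'\le1/4$ and $\Lambda(s)\le s/8$.

The function

$$G(y):=\frac y{1-y^2}+\operatorname{artanh}y$$

is strictly increasing on $[0,1)$. Define $\beta_F,\beta_R\in(0,1/2)$ by

$$G(\beta_F)=4-3\sqrt2+\ln(1+\sqrt2),\qquad G(\beta_R)=\tfrac13+\tfrac12\ln3. \tag{3.3}$$

Numerically, $\beta_F\approx0.29981$ and $\beta_R\approx0.39390$.

We distinguish three cases. In each, $b$ is defined on $[0,8\ell]$ and $\kappa:=1/\alpha$.

| Case | $V'$ | Horizon | $\alpha$ | Tilt $b$ |
|---|---|---|---|---|
| (C) | $V^{\rm con}$ | any law | $16/25$ | $3/8$ |
| (F) | $V^{\rm sch}$ | fixed | $1-\beta_F^2$ | $\beta_F\vee\sqrt{2\Lambda'}$ |
| (R) | $V^{\rm sch}$ | any law | $1-\beta_R^2$ | $\beta_R\vee\sqrt{2\Lambda'}$ |

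In cases (F) and (R), we write $\beta$ for $\beta_F$ or $\beta_R$. We put $s_1:=8\ell$ in case (F) and $s_1:=32\ell/9$ in case (R).

**Lemma 3.2.** *These tilts have the following properties.*

1. *In case (C), $I_1\le(\kappa-1)\ell$. In cases (F) and (R), $I_1\le(\kappa-1)\ell+\Lambda$, with equality wherever $b>\beta$.*
2. *In cases (F) and (R), $I_0(s_1)=(\kappa-1)\ell+s_1/8$.*
3. *In all cases, $I(8\ell)\le\kappa\ell$. In cases (C) and (R), $I(s)\le(\kappa-1)\ell+s/8$ for all $s\le8\ell$.*

The proof is a calculation, given in Appendix A.

## 4. Main Results

**Theorem 4.1.** *Fix $p\in(0,1)$ and a penalty $g$ satisfying (A). Let $V'$, $\alpha$ and the class of horizons be those of case (C), (F) or (R), so that*

$$\alpha=\tfrac{16}{25},\qquad\alpha=1-\beta_F^2=0.9101\ldots,\qquad\alpha=1-\beta_R^2=0.8448\ldots,$$

*respectively. Write $L:=\ln(1/V)$. There is a constant $C=C(p,g)$ with the following properties.*

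**(a)** *Every problem with $\zeta\ge0$, a horizon in the given class, and $0<V\le1/e$ satisfies*

$$V'\le V^\alpha\,e^{C\sqrt L}.$$

*If instead $V=0$, then $V'=0$.*

**(b)** *There is a sequence of such problems, with $\varphi$ convex and $c>0$, along which $V\to0$ and*

$$V'\ge V^\alpha\,e^{-C\sqrt L\,\ln L}.$$

*In case (C), the horizon can be taken fixed and $\varphi$ quadratic. In case (R), the horizon can be taken to have two values.*

**Remark 4.2.** In particular, a bound $V'\le C_aV^a$, uniform over problems, holds for every $a\in(0,\alpha)$ and fails for every $a>\alpha$.

The proof uses two propositions. The first turns a replayed path into a policy of the restricted class.

**Proposition 4.3.** *In each case, if $V<\frac18e^{-\kappa\ell-12\sqrt\ell}$, then $V'\le11\ell e^{-\ell}$.*

*Proof.* Take a policy whose cost is below the stated bound. Since $4\sqrt8<12$ and $I(8\ell)\le\kappa\ell$, Lemma 3.1 applies with $\bar s=8\ell$ and $\delta=\frac12e^{-\kappa\ell}$. The resulting schedule $u_0$ satisfies

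$$\mathbb E\big[e^{-S_0(\gamma)/8};\,S_0(\gamma)\le8\ell\big]\le e^{-\ell}. \tag{4.1}$$

In cases (C) and (R), this follows from (3.1) and Lemma 3.2(3). In case (F), $S_0(\gamma)$ is deterministic and $e^{-I(8\ell)}>\delta$. Thus (3.1) forces $S_0(\gamma)>8\ell$, and the left side of (4.1) vanishes.

*Cases (F) and (R).* By (3.1) and Lemma 3.2(1),

$$\int_0^{8\ell}\eta(\hat u_0)e^{-\Lambda}\,ds\le e^{-\ell}. \tag{4.2}$$

Use the schedule $u_0$, and stop at the information level

$$\nu:=\min\Big\{n\in\{1,2,\dots\}:\ \max_{i\in\{0,1\}}|Z(n)-in|\ge\sqrt{2\ell n}\Big\}.$$

The maximum is at least $n/2$, so $\nu\le8\ell$. For integers $1\le n\le8\ell$,

$$\mathbb P(\nu>n)\le\mathbb P\big(|Z(n)-(1-\theta)n|<\sqrt{2\ell n}\big)\le\mathbb P\big(\mathcal N>\sqrt n-\sqrt{2\ell}\big)\le e^{-\Lambda(n)}.$$

Hence $\mathbb P(\nu>s)\le e^{1/4-\Lambda(s)}$ for all real $s\in[0,8\ell]$. By (2.2) and (4.2), the expected running cost is at most $e^{1/4}e^{-\ell}$.

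If $\nu$ is reached by the horizon, reject a value $i$ that triggered the stop. A union bound over $n$ shows that this contributes at most $8\ell e^{-\ell}$ to the error probability. Otherwise $S_0(\gamma)<8\ell$, and we use the fixed-sample decision at level $S_0(\gamma)$. By (4.1), this contributes at most $e^{-\ell}$. The total cost is at most $11\ell e^{-\ell}$.

*Case (C).* Now (3.1) and Lemma 3.2(1) give $\int_0^{8\ell}\eta(\hat u_0)\,ds\le e^{-\ell}$. The set

$$A:=\{s\in[0,8\ell]:\eta(\hat u_0(s))\le e^{-\ell}\}$$

therefore omits a subset of $[0,8\ell]$ of measure at most one. Let $v:=\sup_A\hat u_0^2\in(0,\infty]$. The second identity in (2.2) gives $S_0(t)\wedge8\ell\le1+vt$ for $t>0$.

For $a\in\hat u_0(A)$, use the constant control $a$ and stop at time $8\ell/a^2$. This costs at most $8\ell e^{-\ell}+\mathbb Ee^{-((a^2\gamma)\wedge8\ell)/8}$. Letting $a^2\to v$ and using (4.1), we obtain

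$$V^{\rm con}\le8\ell e^{-\ell}+e^{1/8}\,\mathbb Ee^{-(S_0(\gamma)\wedge8\ell)/8}\le(8\ell+2e^{1/8})e^{-\ell}\le11\ell e^{-\ell}.\qquad∎$$

The second proposition constructs a feedback policy. It raises the intensity when the data fit neither hypothesis well.

**Proposition 4.4.** *Let $H\ge2$ and $\lambda>1$. Let $\mathfrak u:[0,H)\to\mathcal U\cap[1,\infty)$ be bounded and nondecreasing, with $\eta(\mathfrak u(m))\le2e^{m-H}$ for all $m$. Put*

$$\rho:=\mathfrak u^{-2},\qquad B:=\int_0^H\frac{2\lambda\rho(m)}{\lambda-\rho(m)}\,dm.$$

*Then, for an absolute constant $C$,*

$$V\le e^{C\sqrt H\ln H}\Big(e^{-H}+\mathbb E\,e^{(B-\gamma)/(2\lambda)}\Big).$$

*Proof. The policy.* Let $k:=\lceil\sqrt H\rceil$ and $\Delta:=8H/k$. We observe in $k$ blocks, each carrying information $\Delta$. Block $n$ uses a constant intensity $u_n$, chosen from earlier data, and lasts for time $\Delta/u_n^2$. Let $\xi_n$ be $u_n/\Delta$ times the increment of $X$ over that block.

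Put $\xi(s):=\xi_n$ for $(n-1)\Delta<s\le n\Delta$, and define

$$A_i(s):=\frac12\int_0^s(\xi-i)^2,\qquad\underline A:=A_0\wedge A_1,\qquad\overline A:=A_0\vee A_1.$$

After $n$ blocks, stop if $\overline A(n\Delta)\ge H$. Otherwise choose $u_{n+1}:=\mathfrak u(\underline A(n\Delta))$. Since $\overline A(s)\ge s/8$, we stop within $k$ blocks.

After stopping, extend the control by $\mathfrak u(0)$, so that all $k$ blocks are defined. The control is bounded and is constructed block by block from past observations, so the policy is admissible.

By the strong Markov property, the variables $\sqrt\Delta(\xi_n-\theta)$ are independent standard normals. Thus $\Xi:=A_\theta(8H)$ has the law of $\frac12\chi_k^2$, and

$$\mathbb Ee^{\Xi\wedge H}\le e\,\mathbb Ee^{(1-1/H)\Xi}=eH^{k/2}. \tag{4.3}$$

*Running cost.* Before stopping, $\underline A\le\Xi\wedge H$. Each block therefore costs at most $2\Delta e^{(\Xi\wedge H)-H}$. By (4.3), the expected running cost is at most $16e\,H^{1+k/2}e^{-H}$.

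*Elapsed time.* The functions $\underline A$ and $\overline A$ are piecewise linear. Almost everywhere, their derivatives are $\xi^2/2$ and $(1-\xi)^2/2$ in some order. Hence $(2\overline A')^{1/2}+(2\underline A')^{1/2}\ge1$. Since $\frac1\lambda+\frac{\lambda-\rho}{\lambda\rho}=\frac1\rho$, the Cauchy–Schwarz inequality gives

$$\rho(\underline A)\le2\lambda\overline A'+\frac{2\lambda\rho(\underline A)}{\lambda-\rho(\underline A)}\,\underline A'. \tag{4.4}$$

Suppose the horizon $\gamma=t$ interrupts block $n+1$ before we have stopped. The function $\rho(\underline A(\cdot))$ is nonincreasing and at most one. So (4.4) yields

$$t<\Delta\sum_{j=0}^n\rho(\underline A(j\Delta))\le\Delta+\int_0^{n\Delta}\rho(\underline A)\,ds\le\Delta+2\lambda\overline A(n\Delta)+B.$$

Whether we stop or are interrupted, at the end of the last completed block we therefore have

$$\overline A\ge y:=H\wedge\frac{t-B-\Delta}{2\lambda}.$$

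*Error probability.* Reject the value $i$ for which $A_i$ is larger at that point, breaking ties arbitrarily. An error implies $\Xi\wedge H\ge y$. By (4.3), this has probability at most $eH^{k/2}e^{-y}$. Averaging over $t$, and using $k\le\sqrt H+1$ and $\Delta\le8\sqrt H$, completes the proof. ∎

### 4.1 Proof of Theorem 4.1

**Part (a).** For large $L$, Lemma 2.1 lets us choose $\ell=\alpha L-O(\sqrt L)$, with $8\ell\in\mathbb N$, so that the symmetric problem satisfies the hypothesis of Proposition 4.3. Applying that proposition, and then Lemma 2.1 again, gives

$$V'\le Cw(11\ell e^{-\ell})\le V^\alpha e^{O(\sqrt L)}.$$

For bounded $L\ge1$, use $V'\le g(p)$ and enlarge $C$. If $V=0$, Proposition 4.3 applies for every $\ell$, so $V'=0$.

**Part (b).** For large integers $\ell$, we construct problems with

$$V\le e^{-\kappa\ell+O(\sqrt\ell\ln\ell)},\qquad V'\ge e^{-\ell-O(\sqrt\ell)}. \tag{4.5}$$

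By Lemma 2.1, it is enough to do so for the symmetric test. The second bound and part (a) show that $V>0$. The first gives $L\ge\ell$ for large $\ell$, and then (4.5) implies (b).

**Case (C).** Take $\mathcal U=\mathbb R\setminus\{0\}$, $\gamma\equiv8\ell$, and

$$\varphi(u)=e^{-\ell}(u^2-2u),\qquad c=e^{-\ell}+e^{-2\ell}. \tag{4.6}$$

Then $\zeta(u)=e^{-\ell}(u-1)^2+e^{-2\ell}$.

For the upper bound, use intensity $1$ until time $T:=8\ell-1$. Stop then, unless $X(T)/T\in(3/8,5/8)$. In that event, use intensity $\ell$ for the remaining unit of time.

We continue with probability at most $e^{-9T/128}$. We stop at $T$ with a wrong decision with probability at most $e^{-25T/128}$. The second stage costs at most $\ell^2e^{-\ell}$, and a decision based on it alone errs with probability at most $e^{-\ell^2/8}$. Therefore

$$V\le V^{\rm sch}\le8\ell e^{-2\ell}+e^{-25T/128}+\ell^2e^{-\ell-9T/128}+e^{-\ell^2/8}=O\big(\ell^2e^{-25\ell/16}\big). \tag{4.7}$$

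For the lower bound, consider a constant control $u$ and any stopping time $\tau$. If $u^2\le1+1/\ell$, the information available by the horizon is at most $8\ell+8$. The error probability is then at least $\mathbb P(\mathcal N\ge\sqrt{2\ell+2})$, which is of order $\ell^{-1/2}e^{-\ell}$.

If $u^2>1+1/\ell$, then

$$\eta(u)\ge e^{-\ell}(1-1/|u|)^2\ge\frac{e^{-\ell}}{16\ell^2}.$$

The running cost is at least this large unless $\mathbb ES(\tau\wedge\gamma)<1$. In the latter event, we use that $\Pi$ is a martingale with $d\langle\Pi\rangle=\Pi^2(1-\Pi)^2dS\le dS/16$. This gives $\mathbb E|\Pi(\tau\wedge\gamma)-\frac12|\le\frac14$, so the expected penalty is at least $\frac14$.

Thus $V^{\rm con}$ is at least a constant multiple of $\ell^{-2}e^{-\ell}$, which proves (4.5).

**Cases (F) and (R): the construction.** Let $b$ be the tilt from Section 3, and put

$$\lambda:=\frac1{1-\beta},\qquad q(s):=\lambda(1-b(s)),\qquad t_1:=\int_0^{s_1}q(s)\,ds-1.$$

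The function $q$ is nonincreasing, takes values in $(1/4,1]$, and equals one where $b=\beta$. Take $\mathcal U=(0,\infty)$, $c=e^{-\kappa\ell}$, and

$$\varphi(u):=\max_{0\le s\le s_1}e^{\Lambda(s)-\ell}\big(q(s)u^2-1\big)_+. \tag{4.8}$$

This cost is convex and nondecreasing. Let $\gamma=t_1$ with probability $e^{s_1/8-\ell}$, and $\gamma=\ell^2$ otherwise. In case (F) that probability is one, so the horizon is fixed.

**Every schedule is expensive.** Suppose that a schedule $u$ and a stopping time $\tau$ satisfy

$$J(u,\tau)\le\frac{e^{-\ell-12\sqrt\ell}}{100\,\ell}.$$

Lemma 3.1 then applies with $\delta=e^{-\ell}/(25\ell)$ to every tilt with $\bar s\le8\ell$ and $I(\bar s)\le\ell$. Since $u$ is deterministic, the replayed path is always $u$ itself. We apply the lemma to two kinds of constant tilt.

First take the tilt $1/2$ on $[0,8\ell]$, for which $I(s)=s/8$. If $S(t_1)\le s_1$, the first expectation in (3.1) would be at least $e^{s_1/8-\ell}e^{-s_1/8}>\delta$. Hence $S(t_1)>s_1$, that is,

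$$\int_0^{s_1}\hat u^{-2}\,ds<t_1. \tag{4.9}$$

Next, for each $n\in\{1,\dots,8\ell\}$, take the tilt $(1-\sqrt{2\ell/n})_+$ on $[0,n]$. It has $I_0(n)\le\ell$ and $I_1(n)=\Lambda(n)\le\ell$. So (3.1) gives $\int_0^n\eta(\hat u)\,ds\le2\delta e^{\Lambda(n)}$. Summing over the intervals $[n-1,n]$ and using $\Lambda'\le1/4$, we get

$$\int_0^{8\ell}\eta(\hat u)e^{-\Lambda}\,ds\le16e^{1/4}\ell\delta\le e^{-\ell}.$$

On the other hand, (4.8) implies $\hat u(s)^{-2}\ge q(s)-\eta(\hat u(s))e^{\ell-\Lambda(s)}$ for $s\le s_1$. Integration gives

$$\int_0^{s_1}\hat u^{-2}\,ds\ge\int_0^{s_1}q\,ds-1=t_1,$$

contradicting (4.9). This proves the second bound in (4.5).

**Feedback is cheap.** We return to the tilt $b$ of Section 3 and apply Proposition 4.4 with $H=\kappa\ell$. The function $I_1$ is strictly increasing, and $I_1(s_1)\le H$. Define

$$\mathfrak u(I_1(s)):=q(s)^{-1/2}\quad(0\le s<s_1),\qquad\mathfrak u(m):=\ell\quad(I_1(s_1)\le m<H).$$

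This function is bounded, nondecreasing and at least one.

To check its price, let $m=I_1(s)$ with $s<s_1$. If $b(s)=\beta$, then $\mathfrak u(m)=1$ and $\varphi(1)=0$. If $b(s)>\beta$, only indices below $s$ contribute to the maximum in (4.8). Lemma 3.2(1) then gives

$$\frac{\varphi(\mathfrak u(m))}{\mathfrak u(m)^2}\le e^{\Lambda(s)-\ell}=e^{m-H}.$$

For $m\ge I_1(s_1)$, the same ratio is at most $e^{\Lambda(s_1)-\ell}\le e^{m-H}$. Since $c=e^{-H}$, we have $\eta(\mathfrak u(m))\le2e^{m-H}$ throughout.

Now substitute $m=I_1(s)$ in the definition of $B$. We have $dm=\frac12b^2ds$ and $2\lambda q/(\lambda-q)=2\lambda(1-b)/b$. The range where $\mathfrak u=\ell$ contributes $O(1/\ell)$. Hence

$$B=\lambda\int_0^{s_1}b(1-b)\,ds+O(1/\ell),\qquad t_1-B=\lambda\int_0^{s_1}(1-b)^2ds+O(1)=2\lambda I_0(s_1)+O(1).$$

By Lemma 3.2(2),

$$\mathbb E\,e^{(B-\gamma)/(2\lambda)}\le O\big(e^{s_1/8-\ell-I_0(s_1)}\big)+e^{O(\ell)-\ell^2/(2\lambda)}=O(e^{-\kappa\ell}).$$

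Proposition 4.4 gives the first bound in (4.5), and the theorem is proved. ∎

## 5. Discussion and Examples

### 5.1 Quadratic running costs

The cost (4.6) belongs to the quadratic family of [1, Section 5.3], with a negative discriminant close to zero. Without a deadline, the constant intensity $1+e^{-\ell}$ is optimal for it. With the deadline $8\ell$, every constant intensity is worse than optimal by a factor of at least $e^{9\ell/16}$, up to powers of $\ell$. Thus the worst case over all nonnegative measurable running costs already occurs among quadratics. By (4.7), a single planned acceleration recovers this factor.

### 5.2 Why feedback helps

A schedule must pay for speed on every path that is still running, so its prices are limited by the survival probability $e^{-\Lambda(s)}$. Feedback can treat surviving paths differently. The paths that consume the most information first point toward one hypothesis and then turn back, or else point toward neither. Such paths can be much rarer than survival itself, and Proposition 4.4 buys extra speed on them.

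The cost (4.8) is chosen so that the tilt $b$ gives equality in (4.4) up to information level $s_1$. This is why the replay bound and the feedback construction lead to the same exponent.

## 6. Conclusion

The optimality of constant signal intensity in [1] has a precise replacement under a deadline. For nonnegative running costs and penalties satisfying (A), constant controls retain the power $16/25$ of the optimal cost in the worst case. Schedules retain the power $0.9101\ldots$ under fixed deadlines and $0.8448\ldots$ under random ones.

These are worst-case statements for small risk, and they do not identify the exact optimal policy for a given cost. We have not determined the subexponential factors in Theorem 4.1. Penalties that vanish like $\pi^a$ with $a<1$, and tests with more than two hypotheses, also remain open.

## Appendix A. Proof of Lemma 3.2

In case (C), $I_1(s)=9s/128\le9\ell/16$ and $I_0(s)=s/8+9s/128$. Since $\kappa-1=9/16$, all the claims follow.

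Consider cases (F) and (R). We have $2\Lambda'(s)=(1-\sqrt{2\ell/s})_+$. For $0<y\le1/\sqrt2$, the function $\sqrt{2\Lambda'}$ therefore takes the value $y$ at

$$\sigma(y):=\frac{2\ell}{(1-y^2)^2}=\ell\,G'(y),\qquad\text{where}\qquad\Lambda(\sigma(y))=\frac{\ell y^4}{(1-y^2)^2}.$$

The difference $I_1-\Lambda$ has derivative $(\beta^2/2-\Lambda')_+$. It increases up to $\sigma(\beta)$, and from there on equals

$$\tfrac12\beta^2\sigma(\beta)-\Lambda(\sigma(\beta))=\frac{\ell\beta^2}{1-\beta^2}=(\kappa-1)\ell.$$

This proves (1).

For $\beta\le y\le1/\sqrt2$, integration by parts gives

$$\int_0^{\sigma(y)}b\,ds=y\sigma(y)-\int_\beta^y\sigma(z)\,dz=y\sigma(y)-\ell\big(G(y)-G(\beta)\big).$$

Since $I_0(s)=I_1(s)+s/2-\int_0^sb$, it follows that

$$I_0(\sigma(y))-(\kappa-1)\ell-\frac{\sigma(y)}8=\Lambda(\sigma(y))+\Big(\frac38-y\Big)\sigma(y)+\ell\big(G(y)-G(\beta)\big).$$

At $y=1/\sqrt2$, we have $\sigma(y)=8\ell$, and the right side is $\ell\,[\,4-3\sqrt2+\ln(1+\sqrt2)-G(\beta)\,]$. At $y=1/2$, we have $\sigma(y)=32\ell/9$, and the right side is $\ell\,[\,\frac13+\frac12\ln3-G(\beta)\,]$. By (3.3), these vanish in cases (F) and (R), respectively. This proves (2).

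Finally, (1) and $\Lambda(s)\le s/8$ give $I_1(s)\le(\kappa-1)\ell+s/8$. In case (F), statement (2) reads $I_0(8\ell)=\kappa\ell$. In case (R), the function $I_0(s)-s/8$ increases while $b<1/2$ and decreases afterwards. Its maximum is therefore attained at $s_1$, where it equals $(\kappa-1)\ell$. This proves (3). ∎
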